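\documentclass{article}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Zero Finding Theorem for\\ $\ell_1/\ell_q$ Norm Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The $\ell_1/\ell_q$ norm is a standard penalty for learning models
with group sparsity. Proximal gradient methods for this penalty
compute an $\ell_q$-regularized Euclidean projection at every step.
For $1<q<\infty$, Liu and Ye proved that this projection is
determined by the unique root of a scalar function in an explicit
interval. Their proof rests on five lemmas, two corollaries and a
preliminary theorem. A later approach through Lagrange duality gives
a monotone equation for the projection, but does not give the
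interval. In this paper, we prove the whole theorem in a few lines
and without duality. We show that the function of Liu and Ye equals,
up to a positive factor, the regularization parameter minus the dual
norm of a residual. Every entry of this residual is increasing, and
the existence, uniqueness and location of the root follow together.
\end{abstract}

\section{Introduction}

In many regression and classification problems, the variables come in
groups that should be kept or discarded together. The group
Lasso~\cite{Yuan} and its extensions~\cite{Zhao} achieve this by
solving
\begin{equation}\label{eq:problem}
    \min_{\mathbf W}\; l(\mathbf W)+\lambda\sum_{j=1}^s\|\mathbf w_j\|_q,
\end{equation}
where $l(\cdot)$ is a smooth convex loss,
$\mathbf w_1,\ldots,\mathbf w_s$ are disjoint blocks of $\mathbf W$,
$\lambda>0$, and $q\ge1$. A proximal gradient step~\cite{Beck}
for~\eqref{eq:problem} splits over the blocks. After rescaling
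$\lambda$ by the step size, each block requires the
$\ell_q$-regularized Euclidean projection
\begin{equation}\label{eq:prox}
    \pi_q(\mathbf v)=\arg\min_{\mathbf x\in\mathbb R^n} g(\mathbf x),
    \qquad
    g(\mathbf x)=\frac12\|\mathbf x-\mathbf v\|_2^2+\lambda\|\mathbf x\|_q .
\end{equation}

The difficulty in~\eqref{eq:prox} is that the norm couples the
coordinates. The main theorem of Liu and Ye~\cite[Theorem~2]{LiuYe}
reduces this coupling to a single number $c^*$, the unique root of an
auxiliary function $\phi(\cdot)$ in an explicit interval
$[\underline c,\overline c]$. Once $c^*$ is known, each coordinate of
$\pi_q(\mathbf v)$ solves a scalar equation of its own. Our purpose
is to give a simpler proof of this theorem.

\subsection{Existing Approaches to (\ref{eq:prox})}

The primal approach of~\cite{LiuYe}, retained in~\cite{Wang}, works
with $\phi(\cdot)$ directly. This function is a difference of two
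increasing functions, so its sign is not apparent. The sign at the
endpoints is obtained by estimation, and the uniqueness of the root
is deduced from that of the minimizer of $g(\cdot)$.

The dual approach starts from Moreau's decomposition~\cite{Moreau},
by which $\mathbf v-\pi_q(\mathbf v)$ is the projection of
$\mathbf v$ onto the ball of radius $\lambda$ in the dual norm. Won,
Lange and Xu~\cite{Won} compute that projection from a monotone
equation for a Lagrange multiplier. Theirs is the most transparent
treatment of~\eqref{eq:prox} that we know. It replaces $\phi(\cdot)$
by another function, and quotes the interval
$[\underline c,\overline c]$ from~\cite{LiuYe}.

\subsection{Main Contributions}

We prove the theorem of Liu and Ye with the same hypotheses, the same
function and the same interval (Theorem~\ref{thm:main}). The proof
rests on the factorization
\[
    \phi(c)=\psi(c)\,\bigl(\lambda-r(c)\bigr),
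\]
where $\psi(c)>0$ and $r(c)$ is the dual norm of a residual whose
entries increase with $c$. It uses only the continuity of a monotone
inverse, the Intermediate Value Theorem, and the fact that a
stationary point of a convex function is a minimizer. It needs no
dual problem, no derivative with respect to $c$, no H\"older
inequality, and no prior information about the minimizer.

The same argument gives the sign of $\phi(\cdot)$ on the whole
half-line, as well as a computable bound on the error of an
approximate solution (Corollary~\ref{cor:error}).

\subsection{Related Work}

The ingredients of the proof have the following sources.

The Primal Setting: The auxiliary functions, the interval and the
stationarity equation are those of~\cite{LiuYe}. The coordinatewise
comparison with the vector $\epsilon\mathbf v$ also appears there, as
the first step in the proof of Lemma~5.

Monotone Norm Equations: That the residual of a nonzero solution has
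dual norm $\lambda$ is a standard optimality condition; see,
e.g.,~\cite[Section~2]{Vogt}. Finding a multiplier from a monotone
norm equation is classical in trust region methods~\cite{More}. Our
equation $r(c)=\lambda$ is, after a change of variable, the one
solved in~\cite{Won}, and that change of variable appears
in~\cite[Section~5.1]{Won}. We therefore claim no novelty for the
equation. What we add is that it is a factor of $\phi(\cdot)$ in the
primal variables, and that it yields both ends of the interval in one
line.

Other Algorithms: The method of~\cite{LiuYe} serves as a subroutine
for projecting onto $\ell_1/\ell_q$ balls in~\cite{Sra,Vogt}. A
projected Newton method for~\eqref{eq:prox} is given
in~\cite{Barbero}.

\subsection{Notation}

Bold letters stand for vectors, and inequalities, maxima and minima
involving vectors are taken entry by entry. The conjugate exponent
$\bar q$ is defined by $1/q+1/\bar q=1$, so that $(q-1)\bar q=q$ when
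$1<q<\infty$. For $\mathbf x>\mathbf 0$, the vector
$\mathbf x^{(q-1)}$ has entries $x_i^{q-1}$.

\section{The Proposed Proof}

We recall a sufficient condition for optimality in
Section~\ref{s:properties}, and prove the theorem in
Section~\ref{s:zero}. Section~\ref{s:bisection}, on which the proof
does not depend, deals with computation and with the remaining values
of $\lambda$ and $q$.

\subsection{Properties of the Problem (\ref{eq:prox})}\label{s:properties}

Changing the signs of both $v_i$ and $x_i$ does not change the
objective. If $v_i=0$, replacing a nonzero $x_i$ by $0$ lowers it. As
in~\cite{LiuYe}, it is thus enough to consider
$\mathbf v>\mathbf 0$. The only property of $g(\cdot)$ that we need
is the following:

\begin{lemma}\label{lem:stationary}
Let $1<q<\infty$. At every $\mathbf x>\mathbf 0$, the function
$g(\cdot)$ has the gradient
\begin{equation}\label{eq:gradient}
    g'(\mathbf x)=\mathbf x-\mathbf v+\lambda\|\mathbf x\|_q^{1-q}\,\mathbf x^{(q-1)} .
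\end{equation}
If this gradient vanishes, $\mathbf x$ is the unique minimizer of
$g(\cdot)$ over $\mathbb R^n$.
\end{lemma}

\noindent\textbf{Proof: } The formula is the chain rule applied to
$(\sum_i x_i^q)^{1/q}$. The second claim holds because $g(\cdot)$ is
strictly convex on $\mathbb R^n$. \hfill $\Box$

\subsection{Locating the Optimal Solution by Zero Finding}\label{s:zero}

The statement of the theorem involves two definitions
from~\cite{LiuYe}.

\begin{definition}[Auxiliary Functions $\omega_i(\cdot)$]\label{def:omega}
For $1<q<\infty$ and $\mathbf v>\mathbf 0$, put
\[
    \omega_i(t)=\frac{v_i-t}{t^{q-1}},\qquad 0<t\le v_i,\quad i=1,\ldots,n .
\]
\end{definition}

The numerator decreases to $0$ and the denominator increases from
$0$. Hence $\omega_i(\cdot)$ is a continuous, strictly decreasing map
of $(0,v_i]$ onto $[0,\infty)$, and its inverse
$x_i(c)=\omega_i^{-1}(c)$ is continuous and strictly decreasing. The
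equations $\omega_i(x_i(c))=c$ read
\begin{equation}\label{eq:residual}
    \mathbf v-\mathbf x(c)=c\,\mathbf x(c)^{(q-1)} .
\end{equation}
In other words, for $c>0$ the vector $\mathbf x(c)$ is the unique
root of
$\varphi_c^{\mathbf v}(\mathbf x)=\mathbf x+c\,\mathbf x^{(q-1)}-\mathbf v$
with $\mathbf 0<\mathbf x<\mathbf v$.

\begin{definition}[Auxiliary Function $\phi(\cdot)$ and Its Interval]\label{def:phi}
Suppose in addition that $0<\lambda<\|\mathbf v\|_{\bar q}$. For
$c\ge0$, put
\[
    \psi(c)=\|\mathbf x(c)\|_q^{1-q}>0,\qquad \phi(c)=\lambda\psi(c)-c .
\]
With $\epsilon=1-\lambda/\|\mathbf v\|_{\bar q}\in(0,1)$, put
\[
    c_i=\omega_i(\epsilon v_i)>0,\qquad
    \underline c=\min_i c_i,\qquad \overline c=\max_i c_i .
\]
\end{definition}

We can now state and prove the theorem of Liu and
Ye~\cite[Theorem~2]{LiuYe}, together with the sign of $\phi(\cdot)$:

\begin{theorem}\label{thm:main}
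Suppose that $1<q<\infty$, $\mathbf v>\mathbf 0$ and
$0<\lambda<\|\mathbf v\|_{\bar q}$. Then $\phi(\cdot)$ has exactly
one root $c^*$ in $[0,\infty)$, and
$\underline c\le c^*\le\overline c$. The function is positive to the
left of $c^*$ and negative to the right. The root $\mathbf x(c^*)$ of
$\varphi_{c^*}^{\mathbf v}(\cdot)$ is the unique solution
of~\eqref{eq:prox}.
\end{theorem}

\noindent\textbf{Proof: } Every entry of $\mathbf v-\mathbf x(c)$ is
nonnegative, continuous and strictly increasing in $c$. Hence so is
\[
    r(c)=\|\mathbf v-\mathbf x(c)\|_{\bar q}.
\]
Since $x_i(c_i)=\epsilon v_i$ and
$\underline c\le c_i\le\overline c$, we have
$\mathbf x(\underline c)\ge\epsilon\mathbf v\ge\mathbf x(\overline c)$,
and therefore
\begin{equation}\label{eq:bracket}
    r(\underline c)\;\le\;\|\mathbf v-\epsilon\mathbf v\|_{\bar q}=\lambda\;\le\;r(\overline c).
\end{equation}
Thus $r(\cdot)$ takes the value $\lambda$ at exactly one point $c^*$,
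which lies in $[\underline c,\overline c]$.

Taking the $\ell_{\bar q}$ norm in~\eqref{eq:residual} gives
$r(c)=c\,\bigl(\sum_i x_i(c)^q\bigr)^{(q-1)/q}=c/\psi(c)$. Hence
\begin{equation}\label{eq:factor}
    \phi(c)=\psi(c)\,\bigl(\lambda-r(c)\bigr),
\end{equation}
which proves all the claims about $\phi(\cdot)$.

Finally, \eqref{eq:gradient} and~\eqref{eq:residual} give
$g'(\mathbf x(c))=\phi(c)\,\mathbf x(c)^{(q-1)}$. This vanishes at
$c^*$, so $\mathbf x(c^*)$ is the unique minimizer by
Lemma~\ref{lem:stationary}. \hfill $\Box$

\begin{remark}
The proof explains the interval. The $i$-th coordinate has shrunk by
the factor $\epsilon$ exactly when $c=c_i$, and shrinking all
coordinates by this factor leaves a residual of dual norm $\lambda$.
So $c^*$ lies between the first and the last of the $c_i$. For $q=2$,
the numbers $c_i=(1-\epsilon)\epsilon^{1-q}v_i^{2-q}$ coincide, and
we recover the familiar formula $\pi_2(\mathbf v)=\epsilon\mathbf v$.
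\end{remark}

\subsection{Bisection and the Remaining Cases}\label{s:bisection}

By Theorem~\ref{thm:main}, the sign of $\phi(c)$ tells on which side
of $c$ the root lies. This justifies the nested bisection
of~\cite{LiuYe}: $k$ outer steps confine $c^*$ to an interval of
length $2^{-k}(\overline c-\underline c)$, and each step solves the
$n$ scalar equations~\eqref{eq:residual}. The residual also supplies
a stopping rule:

\begin{corollary}\label{cor:error}
Under the hypotheses of Theorem~\ref{thm:main}, every $c\ge0$
satisfies
\[
    \|\mathbf x(c)-\pi_q(\mathbf v)\|_{\bar q}^{\bar q}
    \le\bigl|r(c)^{\bar q}-\lambda^{\bar q}\bigr| .
\]
\end{corollary}

\noindent\textbf{Proof: } The residuals $\mathbf v-\mathbf x(c)$ and
$\mathbf v-\mathbf x(c^*)$ have norms $r(c)$ and $\lambda$. By
monotonicity, they can be labeled
$\mathbf a\ge\mathbf b\ge\mathbf 0$. Now sum the inequalities
$(a_i-b_i)^{\bar q}\le a_i^{\bar q}-b_i^{\bar q}$, which hold since
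$\bar q\ge1$. \hfill $\Box$

\medskip

For completeness, we also treat the cases outside
Theorem~\ref{thm:main}. The formulas are known (see
\cite[Theorems~1 and~3]{LiuYe} and~\cite{Beck}), and the proof is the
standard subgradient test.

\begin{theorem}\label{thm:rest}
Let $1\le q\le\infty$, $\mathbf v>\mathbf 0$ and $\lambda>0$. Then
$\pi_q(\mathbf v)=\mathbf 0$ exactly when
$\lambda\ge\|\mathbf v\|_{\bar q}$. For
$\lambda<\|\mathbf v\|_{\bar q}$, the solutions for $q=1$ and
$q=\infty$ are
\[
    \pi_1(\mathbf v)=\max(\mathbf v-\lambda,0),\qquad
    \pi_\infty(\mathbf v)=\min(\mathbf v,t^*),
\]
where $t^*>0$ is the unique solution of
$\sum_i\max(v_i-t,0)=\lambda$.
\end{theorem}

\noindent\textbf{Proof: } Suppose that
$\mathbf y=\mathbf v-\mathbf x$ satisfies
\begin{equation}\label{eq:test}
    \|\mathbf y\|_{\bar q}\le\lambda,\qquad
    \langle\mathbf y,\mathbf x\rangle=\lambda\|\mathbf x\|_q .
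\end{equation}
Then $\mathbf x=\pi_q(\mathbf v)$, because H\"older's inequality
gives, for all $\mathbf z$,
\[
    g(\mathbf z)\ge\frac12\|\mathbf z-\mathbf v\|_2^2+\langle\mathbf y,\mathbf z\rangle
    =g(\mathbf x)+\frac12\|\mathbf z-\mathbf x\|_2^2 .
\]
If $\lambda\ge\|\mathbf v\|_{\bar q}$, then $\mathbf x=\mathbf 0$
satisfies~\eqref{eq:test}.

Now let $\lambda<\|\mathbf v\|_{\bar q}$. For $q=1$, the stated
vector has $\mathbf y=\min(\mathbf v,\lambda)$, with $y_i=\lambda$
wherever $x_i>0$, so~\eqref{eq:test} holds. For $q=\infty$, the sum
defining $t^*$ falls continuously and strictly from $\|\mathbf v\|_1$
to $0$ on $[0,\|\mathbf v\|_\infty]$ and then stays at $0$, so $t^*$
exists and is unique. The stated vector has $\mathbf y\ge\mathbf 0$,
$\|\mathbf y\|_1=\lambda$, and $x_i=t^*=\|\mathbf x\|_\infty$
wherever $y_i>0$, so~\eqref{eq:test} holds again. Both vectors are
nonzero, as is the solution in Theorem~\ref{thm:main} for
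$1<q<\infty$. \hfill $\Box$

\section{Comparison with Existing Proofs}

We compare the steps that each approach takes to reach the full
statement: a unique root of $\phi(\cdot)$, its location, and the
optimality of $\mathbf x(c^*)$.

\subsection{Comparison with the Primal Approach}

The proof in~\cite{LiuYe} has four stages, to which we refer by the
numbering of that paper.

First, it shows that the minimizer is unique, that it is nonzero (by
directional derivatives and H\"older's inequality), and that it is
characterized by stationarity (Lemmas~1 and~2, Theorem~1). We
construct a positive stationary point, so we need only the
sufficiency of stationarity.

Second, it constructs $\mathbf x(c)$ both as a root and as a
differentiable inverse (Lemmas~3 and~4, Corollary~1). We construct it
once and use only continuity and monotonicity.

Third, it turns the upper bound $x_i(\overline c)\le\epsilon v_i$
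into a lower bound on $x_i(\overline c)$, and that into an upper
bound on $\psi(\overline c)$. The other endpoint is a separate
statement (Lemma~5, Corollary~2). Line~\eqref{eq:bracket} replaces
both.

Fourth, it excludes a second root by contradiction, returning to the
uniqueness of the minimizer. By~\eqref{eq:factor}, this stage is not
needed.

\subsection{Comparison with the Dual Approach}

The route through~\cite{Won} dualizes twice. Moreau's decomposition
leads from~\eqref{eq:prox} to a projection onto an $\ell_{\bar q}$
ball, and Lagrange duality leads from there to the equation
\[
    \|\mathbf y(\mu)\|_{\bar q}=\lambda,\qquad\mbox{where}\quad
    \mathbf y(\mu)+\mu\,\mathbf y(\mu)^{(\bar q-1)}=\mathbf v .
\]
That paper also uses Danskin's theorem and implicit differentiation.
We do not count these, since they serve its Newton method and could
be avoided here.

To reach Theorem~\ref{thm:main}, one must next return to the primal
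variables through $\mu=c^{1-\bar q}$ and
$\mathbf y(\mu)=\mathbf v-\mathbf x(c)$. It then remains to identify
the solution with the root of $\phi(\cdot)$, and to locate it. The
bound proved in~\cite[Section~2.3]{Won}, namely
$\mu^*\le\|\mathbf v\|_q$ when $\lambda=1$, gives no upper bound on
$c^*$. These two remaining tasks are what~\eqref{eq:factor}
and~\eqref{eq:bracket} accomplish. Our proof shows that those two
lines, with the gradient formula, already suffice. Both dualizations
and the change of variable can be dropped.

\section{Conclusion}

We have given a short, self-contained proof of the theorem of Liu and
Ye on the $\ell_q$-regularized Euclidean projection. Their auxiliary
function has the sign of $\lambda-r(c)$, where $r(c)$ is the dual
norm of an increasing residual. Comparing this residual with a
multiple of $\mathbf v$ gives their interval.

Corollary~\ref{cor:error} assumes that $\mathbf x(c)$ is evaluated
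exactly. A natural next step is to combine it with the error of the
inner scalar solver, and to use the result to set tolerances in
inexact proximal gradient methods for~\eqref{eq:problem}.

\begin{thebibliography}{99}

\bibitem{Barbero}
\'A.~Barbero and S.~Sra.
Modular proximal optimization for multidimensional total-variation
regularization.
\emph{Journal of Machine Learning Research}, 19(56):1--82, 2018.

\bibitem{Beck}
A.~Beck and M.~Teboulle.
A fast iterative shrinkage-thresholding algorithm for linear inverse
problems.
\emph{SIAM Journal on Imaging Sciences}, 2(1):183--202, 2009.

\bibitem{LiuYe}
J.~Liu and J.~Ye.
Efficient $\ell_1/\ell_q$ norm regularization.
arXiv:1009.4766, 2010.

\bibitem{More}
J.~J. Mor\'e and D.~C. Sorensen.
Computing a trust region step.
\emph{SIAM Journal on Scientific and Statistical Computing},
4(3):553--572, 1983.

\bibitem{Moreau}
J.-J. Moreau.
Proximit\'e et dualit\'e dans un espace hilbertien.
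\emph{Bulletin de la Soci\'et\'e Math\'ematique de France},
93:273--299, 1965.

\bibitem{Sra}
S.~Sra.
Fast projections onto mixed-norm balls with applications.
arXiv:1204.1437, 2012.

\bibitem{Vogt}
J.~E. Vogt and V.~Roth.
A complete analysis of the $\ell_{1,p}$ group-Lasso.
arXiv:1206.4632, 2012.

\bibitem{Wang}
J.~Wang, J.~Liu, and J.~Ye.
Efficient mixed-norm regularization: Algorithms and safe screening
methods.
arXiv:1307.4156, 2013.

\bibitem{Won}
J.-H. Won, K.~Lange, and J.~Xu.
A unified analysis of convex and non-convex $\ell_p$-ball projection
problems.
arXiv:2203.00564, 2022.

\bibitem{Yuan}
M.~Yuan and Y.~Lin.
Model selection and estimation in regression with grouped variables.
\emph{Journal of the Royal Statistical Society, Series B},
68(1):49--67, 2006.

\bibitem{Zhao}
P.~Zhao, G.~Rocha, and B.~Yu.
The composite absolute penalties family for grouped and hierarchical
variable selection.
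\emph{Annals of Statistics}, 37(6A):3468--3497, 2009.

\end{thebibliography}

\end{document}
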